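\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,enumerate,cite}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Spread}{\mathrm{Spread}}

\title{Exact Consensus of Robust Multi-Agent Networks in the Presence of Locally Bounded Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local filtering achieves asymptotic consensus in every $(2F+1)$-robust network in which each normal node has at most $F$ misbehaving neighbors. We show that the same condition allows \emph{exact} consensus in subexponential time. We consider synchronous, time-invariant directed networks of anonymous nodes with binary inputs. The nodes know $F$ and an upper bound $N$ on the number of normal nodes, but not the topology. The adversaries are Byzantine, and their total number is unrestricted. We give a deterministic protocol with one-bit messages and polynomial memory that terminates in $\exp(O(\sqrt N\log^2N))$ rounds. If the network is known to be $((k+1)F+1)$-robust, it takes $\exp(O(N^{1/(k+1)}\log^2N))$ rounds, which is quasi-polynomial for $k\ge\log_2N$. For $k\ge N^{\epsilon}$ with fixed $\epsilon>0$, the time is polynomial. These bounds follow from a structural theorem on how far information from a single node can travel in a robust network. A second protocol terminates in $O(N^8\log N)$ rounds in every $(2F+1)$-robust network, at the price of exponentially long messages.
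\end{abstract}

\section{\uppercase{Introduction}}

A network of agents must often take a discrete decision, such as whether to commit a transaction or abort a maneuver. In a large network, no agent knows the topology, and some agents may be compromised. It is then natural to bound the number of adversaries in each neighborhood by $F$ (the \emph{$F$-local model}), rather than their number in the whole network (the \emph{$F$-total model}).

Classical Byzantine agreement algorithms produce an exactly common decision in bounded time~\cite{LSP}. Their extensions to general directed networks assume the $F$-total model and a known topology, and they try every candidate set of adversaries in turn~\cite{TV,KTV}. This approach does not carry over well to the $F$-local model, where the number of candidates can be exponential in the size of the network even for $F=1$.

LeBlanc, Zhang, Sundaram, and Koutsoukos~\cite{LZSK} study an algorithm that needs no knowledge of the topology. In their protocol, ARC-P, each node discards extreme values and averages the others. They show that it tolerates $F$-local malicious nodes in every $(2F+1)$-robust network, using the notion of robustness introduced in~\cite{ZS}. For Byzantine nodes, such filtering succeeds precisely when the subgraph of normal nodes is $(F+1)$-robust~\cite{LZKS,VTL}. The guarantee, however, is only asymptotic, and rounding does not turn it into a decision. As observed in~\cite{LZSK}, an adversary may be able to choose the limit within the range of the normal values. In particular, it may choose the rounding threshold.

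Exact agreement with local information is known under other assumptions. Randomized filtering of integer values reaches it almost surely~\cite{DIT}. Discontinuous feedback reaches it in finite time when the nodes observe real-valued signals continuously~\cite{UP}. There are efficient algorithms for anonymous complete networks~\cite{OB}, and randomized algorithms by which most nodes of an unknown expander agree~\cite{ADP}. In the $F$-local model, certified propagation delivers the value of a suitably placed node to all others~\cite{Koo,PP}, but a robust network need not contain such a node (see Proposition~\ref{P:Lower}). To our knowledge, no deterministic protocol that exchanges finite messages was known to achieve exact consensus in subexponential time on all $(2F+1)$-robust networks under the $F$-local model.

In this paper we give such a protocol. Throughout, the network is synchronous and time-invariant, the nodes are anonymous, and the adversaries are $F$-local and Byzantine. With binary inputs and a known bound $N$ on the number of normal nodes, we prove the following.
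\begin{enumerate}[1)]
\item With \emph{one-bit messages} and polynomial memory, exact consensus takes $\exp(O(N^{1/(k+1)}\log^2N))$ rounds in every network known to be $((k+1)F+1)$-robust, $k\ge1$. The case $k=1$ is the condition of~\cite{LZSK}. The time is $N^{O(\log N)}$ if $k\ge\log_2N$, and polynomial if $k\ge N^\epsilon$ for a fixed $\epsilon>0$ (Theorem~\ref{T:OneBit}).
\item With \emph{exponentially long messages}, exact consensus takes $O(N^8\log N)$ rounds in every $(2F+1)$-robust network (Theorem~\ref{T:Rounds}).
\end{enumerate}
If the nodes know only $F$, as in ARC-P, a variant of the first protocol still makes their values exactly and permanently equal within bounds of the same form, although it does not terminate (Corollary~\ref{C:OnlyF}).

Both protocols reduce consensus to the transmission of an \emph{alarm} that each node may start once. It suffices that the alarm of some normal node is always heard by all normal nodes, and that the adversaries eventually run out of false alarms. An alarm confirmed by $F+1$ neighbors can be relayed freely. An alarm reported by a single neighbor must be rationed, and each such unconfirmed hop multiplies the number of false alarms. The cost of the first protocol is therefore governed by the number of unconfirmed hops needed to cover the network from one node, which we call the \emph{trust radius}. Our structural result is that robustness alone bounds this radius by $O(N^{1/(k+1)}\log N)$ (Theorem~\ref{T:Radius}).

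Section~\ref{S:Problem} formulates the problem, and Section~\ref{S:Algorithm} describes the one-bit protocol. Section~\ref{S:Topologies} studies the trust radius of robust networks. Section~\ref{S:Results} proves the consensus results, and Section~\ref{S:Discussion} discusses their limits.

\section{\uppercase{Problem Formulation}}
\label{S:Problem}

The network is a fixed, finite, simple digraph $\cD=\{\mathcal V,\mathcal E\}$. An edge $(j,i)$ is a link on which $i$ receives from $j$, and we then call $j$ a \emph{neighbor} of $i$. The node set is partitioned into a nonempty set $\cN$ of normal nodes and a fixed set $\cA$ of adversaries. We write $\cD_\cN$ for the subgraph induced by $\cN$. The integer $N$ is an upper bound on $|\cN|$, and we assume $1\le F<N$.

\subsection{Update Model}
The nodes start together and operate in synchronous rounds. In each round, a normal node broadcasts one message on its outgoing links, receives one message on each incoming link, and updates its state deterministically. A missing or malformed message is replaced by a fixed default.

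The nodes have no identifiers, and all normal nodes run the same program. A node distinguishes its incoming links by an arbitrary fixed numbering $1,2,\dots$, whose entries we call \emph{ports}. Initially it knows its input, its number of ports, and the parameters of the protocol.

\subsection{Threat Model and Scope of Threats}
The adversaries are \emph{Byzantine}. They know the network and all states, may collude, and may send arbitrary and different messages on different links. This includes the malicious nodes of~\cite{LZSK}, which must send the same message on all links.

\begin{definition}[$F$-local model]
The set $\cA$ is \textbf{$F$-local} if every normal node has at most $F$ neighbors in $\cA$.
\end{definition}

We always assume that $\cA$ is $F$-local. The adversaries may outnumber the normal nodes, but at most $NF$ links lead from $\cA$ to $\cN$.

\subsection{Resilient Exact Consensus}
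Each normal node $i$ holds a value $x_i\in\{0,1\}$, initially its input. Integer inputs are treated in Corollary~\ref{C:Integers}.

\begin{definition}[Resilient exact consensus]
A protocol is \textbf{safe} if, in every digraph with an $F$-local set of adversaries, the normal values never change when the normal inputs are all equal. A safe protocol achieves \textbf{resilient exact consensus} in $T$ rounds in a given network if, for all inputs and all behaviors of the adversaries, the normal nodes stop after $T$ rounds with equal values.
\end{definition}

By safety, the common final value is the input of some normal node.

\section{\uppercase{Consensus Algorithm}}
\label{S:Algorithm}

\subsection{Phases and Epochs}
The basic subroutine applies the confirmation rule of certified propagation~\cite{Koo,PP}. In $\Spread$, each normal node starts with a \emph{flag} equal to $0$ or $1$. For $N$ rounds, it broadcasts its flag, and it raises the flag to $1$ if it receives $1$ on at least $F+1$ ports in one round. Flags are never lowered. We write $g_i=\Spread(f_i)$ for a run with initial flags $f_i$ and final flags $g_i$. Any $F+1$ neighbors of a normal node include a normal one, so
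\begin{equation}
\label{E:NoCreation}
f_i=0\ \text{ for all }i\in\cN\quad\Longrightarrow\quad g_i=0\ \text{ for all }i\in\cN.
\end{equation}

An \emph{epoch} is a sequence of a prescribed number of \emph{phases}. In each phase, every normal node $i$ performs the following steps.
\begin{enumerate}[1)]
\item It runs, one after another,
\begin{align*}
u_i&=\Spread(x_i), & z_i&=\Spread(1-x_i),\\
w_i&=\Spread(z_i), & b_i&=\Spread(1-z_i).
\end{align*}
\item It \emph{fires} if this is the first phase of the epoch in which $b_i=1$.
\item It runs an \emph{alarm scheme}, which takes as input whether the node fires and returns a bit $a_i$. If $a_i=1$, we say that $i$ \emph{hears an alarm}.
\item It updates its value by
\begin{equation}
\label{E:Update}
x_i\leftarrow\begin{cases}0&\text{if }u_i=0,\\ 1&\text{if }u_i=1\text{ and }w_i=0,\\ a_i&\text{otherwise.}\end{cases}
\end{equation}
\end{enumerate}
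This arrangement follows graded agreement and the phase king method~\cite{FM,BGP}. The alarm takes the place of the king's message, which cannot be authenticated in our setting.

\begin{lemma}
\label{L:Safe}
If the normal values are equal at the start of a phase, the phase does not change them. This holds for every topology and every alarm scheme, even if $N<|\cN|$.
\end{lemma}
\begin{IEEEproof}
If all normal values are $0$, then all $u_i=0$ by~(\ref{E:NoCreation}). If all are $1$, then all $u_i=1$, and two applications of~(\ref{E:NoCreation}) give $z_i=0$ and $w_i=0$ for all $i\in\cN$.
\end{IEEEproof}

\subsection{The Quota Alarm Protocol}
The \emph{Quota Alarm Protocol} (QAP) has parameters $F$, $N$, and a number of levels $L\ge0$. Define the quotas
\[
Q_\ell=N(NF+1)^\ell,\qquad 0\le\ell\le L.
\]
QAP consists of one epoch of $Q_L+1$ phases, with the following alarm scheme. Node $i$ sets $a_i^0=1$ if it fires in the current phase, and $a_i^0=0$ otherwise. Then, for $\ell=0,\dots,L-1$, it does the following.
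\begin{enumerate}[1)]
\item It broadcasts $a_i^\ell$. We call this the level-$\ell$ round of the phase.
\item It \emph{accepts} a $1$ received in this round if that $1$ is among the first $Q_\ell$ ones received on the same port in the level-$\ell$ rounds of the epoch.
\item It sets $f_i=1$ if $a_i^\ell=1$ or it has just accepted a $1$, and $f_i=0$ otherwise. It then runs $a_i^{\ell+1}=\Spread(f_i)$.
\end{enumerate}
The scheme returns $a_i=a_i^L$.

Every message is one bit. Besides a clock and a constant number of bits, a node stores $L$ counters per port, each of $O((L+1)\log N)$ bits. The number of rounds is
\begin{equation}
\label{E:Time}
T(N,L)=\bigl(N(NF+1)^L+1\bigr)\bigl(4N+L(N+1)\bigr)=O\bigl((L+1)N^{2L+2}\bigr).
\end{equation}

\begin{lemma}
\label{L:Quota}
For $0\le\ell\le L$, there are at most $Q_\ell$ phases in which some normal node has $a_i^\ell=1$. Consequently, every $1$ sent by a normal node in a level-$\ell$ round is accepted by all normal recipients, and there is a phase in which no normal node hears an alarm.
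\end{lemma}
\begin{IEEEproof}
Each normal node fires at most once, which proves the bound for $\ell=0$. Suppose that some normal node has $a_i^{\ell+1}=1$ in a phase. By~(\ref{E:NoCreation}), either some normal node has $a_j^\ell=1$ in that phase, or a normal node has accepted a $1$ from an adversary in its level-$\ell$ round. By induction, the first event occurs in at most $Q_\ell$ phases. The second occurs in at most $NF\,Q_\ell$ phases, because each of the at most $NF$ links from $\cA$ to $\cN$ has quota $Q_\ell$. The sum is $Q_{\ell+1}$.

It follows that a normal sender never exceeds a quota. The last assertion holds because the epoch has $Q_L+1$ phases.
\end{IEEEproof}

\section{\uppercase{Robust Network Topologies}}
\label{S:Topologies}

\subsection{Network Robustness}

\begin{definition}[$r$-robustness~\cite{ZS,LZSK}]
A digraph is \textbf{$r$-robust} if, among any two nonempty disjoint sets of nodes, at least one contains a node with $r$ or more neighbors outside that set.
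\end{definition}

We regard the condition as vacuous for a single node. Deleting $\cA$ removes at most $F$ neighbors of each normal node. Hence
\begin{equation}
\label{E:Delete}
\cD\text{ is }((k+1)F+1)\text{-robust}\quad\Longrightarrow\quad\cD_\cN\text{ is }(kF+1)\text{-robust}.
\end{equation}
Our proofs use only the weaker property on the right.

For $X\subseteq\cN$, the \emph{closure} $\cl(X)$ is obtained by repeatedly adding normal nodes that have at least $F+1$ neighbors in the current set. Call a nonempty set $S\subseteq\cN$ \emph{cohesive} if each of its nodes has at most $F$ neighbors in $\cN\setminus S$. The set $\cN\setminus\cl(X)$ is empty or cohesive. Moreover, $\cD_\cN$ is $(F+1)$-robust if and only if any two cohesive sets intersect.

\begin{lemma}
\label{L:Spread}
Suppose that $\cD_\cN$ is $(F+1)$-robust. In a run of $\Spread$, let $X$ and $X^*$ be the sets of normal nodes with flag $1$ at the start and at the end.
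\begin{enumerate}[(i)]
\item $\cl(X)\subseteq X^*$.
\item If $X$ contains a cohesive set, then $X^*=\cN$.
\item Of two runs that start from $X$ and from $\cN\setminus X$, at least one ends with all normal flags raised.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The closure is complete after at most $N$ parallel steps, and adversaries cannot prevent a flag from being raised. This gives (i). If $X$ contains a cohesive set, then $\cN\setminus\cl(X)$ is disjoint from that set and so must be empty. This gives (ii). For (iii), either $\cl(X)=\cN$ and (i) applies to the first run, or $\cN\setminus\cl(X)$ is a cohesive subset of $\cN\setminus X$ and (ii) applies to the second.
\end{IEEEproof}

\subsection{The Trust Radius}
Lemma~\ref{L:Spread} concerns information held by one side of a partition. An alarm may start at a single node, where no confirmation is available. The next definition measures how far it can travel.

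\begin{definition}[Trust radius]
For $p\in\cN$, let $B_0(p)=\{p\}$ and
\[
B_{\ell+1}(p)=\cl\bigl(B_\ell(p)\cup\{i\in\cN\colon i\text{ has a neighbor in }B_\ell(p)\}\bigr).
\]
The \textbf{trust radius} $\rho$ is the least $\ell$ such that $B_\ell(p)=\cN$ for some $p\in\cN$, or $\infty$ if there is no such $\ell$.
\end{definition}

We call $B_\ell(p)$ a \emph{ball}. A normal node outside a ball has at most $F$ neighbors inside it. For $\ell\ge1$ this holds because the ball is a closure, and for $\ell=0$ because $F\ge1$.

\begin{theorem}
\label{T:Radius}
Let $k\ge1$ be an integer, and suppose that $\cD_\cN$ is $(kF+1)$-robust. Put $q=1-(2N)^{-1/(k+1)}$. Then
\[
\rho\ \le\ L_k(N):=\left\lfloor\frac{\ln(2N)}{\ln(1/q)}\right\rfloor\ \le\ (2N)^{1/(k+1)}\ln(2N).
\]
If $k\ge\log_2N$, then $L_k(N)\le\log_2(2N)$. If $k\ge N^\epsilon$ for a fixed $\epsilon>0$, then $L_k(N)\le1/\epsilon+o(1)$ as $N\to\infty$.
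\end{theorem}

The proof removes one ball around each node, in such a way that no remaining node ever has neighbors in more than $k$ of the removed balls. Robustness then forces one of the balls to be all of $\cN$. We use geometrically distributed radii, a device borrowed from low-diameter decompositions~\cite{LS,MPX}. Randomness appears only in this proof and not in the protocols.

\begin{IEEEproof}
Write $L=L_k(N)$ and list the normal nodes as $p_1,\dots,p_m$. Choose independent radii $R_p\in\mathbb Z_{\ge0}$ with $\Pr[R_p\ge\ell]=q^\ell$. By the definition of $L$,
\begin{equation}
\label{E:Large}
\Pr[R_p>L\text{ for some }p]\le Nq^{L+1}<\tfrac12 .
\end{equation}

Fix $i\in\cN$. Let $d(p,i)$ be the least $\ell$ with $i\in B_\ell(p)$, or $\infty$ if there is none. Say that $p$ is \emph{near} $i$ if $R_p\ge d(p,i)-1$, and that $p$ \emph{covers} $i$ if $R_p\ge d(p,i)$. If $i$ has a neighbor in $B_{R_p}(p)$, then $i\in B_{R_p+1}(p)$, so $p$ is near $i$.

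Call $i$ \emph{bad} if at least $k+1$ nodes are near $i$ and none of the first $k+1$ of them in the list covers $i$. Condition on the set of nodes near $i$. The radii remain independent. A near node $p\ne i$ covers $i$ with conditional probability $q$, since the geometric distribution is memoryless, and $p=i$ always covers $i$. Therefore
\[
\Pr[i\text{ is bad}]\le(1-q)^{k+1}=\frac1{2N}.
\]
Together with~(\ref{E:Large}), this shows that there is a choice of radii, all at most $L$, for which no node is bad. Fix such a choice.

Let $B^j=B_{R_{p_j}}(p_j)$ and $Z_j=\cN\setminus(B^1\cup\dots\cup B^j)$, and consider $i\in Z_j$. None of $p_1,\dots,p_j$ covers $i$. Since $i$ is not bad, at most $k$ of them are near $i$. Thus $i$ has neighbors in at most $k$ of the balls $B^1,\dots,B^j$. It lies outside each of these balls, so it has at most $F$ neighbors in each. We conclude that, for every $j$,
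\begin{equation}
\label{E:Residual}
\text{each node of }Z_j\text{ has at most }kF\text{ neighbors in }\cN\setminus Z_j .
\end{equation}

We have $Z_0=\cN$, and $Z_m=\emptyset$ because every ball contains its center. Let $j$ be the first index with $Z_j=\emptyset$. Then $Z_{j-1}$ is a nonempty subset of $B^j$. Suppose that $B^j\ne\cN$. The set $\cN\setminus B^j$ is then cohesive and disjoint from $Z_{j-1}$. By~(\ref{E:Residual}), neither of these two sets contains a node with $kF+1$ normal neighbors outside it. This contradicts robustness. Hence $B^j=\cN$ and $\rho\le L$.

The general estimate for $L$ follows from $\ln(1/q)\ge1-q$. If $k\ge\log_2N$, then $q\le1/2$. Finally, $q\le\ln(2N)/(k+1)$, so $k\ge N^\epsilon$ gives $\ln(1/q)\ge\epsilon\ln N-\ln\ln(2N)$.
\end{IEEEproof}

\subsection{Construction of Digraphs with Small and Large Trust Radius}
By~\cite[Theorem~2]{LZSK}, adding a node with at least $r$ neighbors to an $r$-robust digraph on two or more nodes preserves $r$-robustness. Networks grown in this way from a complete digraph, for instance by preferential attachment, have a very small trust radius.

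\begin{proposition}
\label{P:Grown}
Let $\cD$ be obtained from a complete digraph on at least $4F+1$ nodes by successively adding nodes with at least $2F+1$ neighbors among the earlier ones. Then $\cD$ is $(2F+1)$-robust, and $\rho\le1$ for every $F$-local set $\cA$.
\end{proposition}
\begin{IEEEproof}
In the initial digraph, the smaller of two disjoint sets has at least $2F+1$ nodes outside it. Hence that digraph is $(2F+1)$-robust, and so is $\cD$. Every added normal node has at least $F+1$ earlier normal neighbors. In particular, the initial digraph contains a normal node $p$. The ball $B_1(p)$ contains all initial normal nodes and, by induction, all added ones.
\end{IEEEproof}

In general, for fixed $k$, the power of $N$ in Theorem~\ref{T:Radius} cannot be replaced by $N^{o(1)}$.

\begin{proposition}
\label{P:Lower}
Let $F=1$ and $\cA=\emptyset$. For all integers $k\ge1$ and $h\ge2$, there is a $(k+1)$-robust digraph with at most $(h+1)^{4k+1}$ nodes and $\rho\ge h/(2k+1)$.
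\end{proposition}
\begin{IEEEproof}
Let $r=2k+1$. For $y\in\mathbb Z_{\ge0}^r$, let $|y|$ be the sum of its coordinates, and let $e_1,\dots,e_r$ be the unit vectors. The nodes are the pairs $(c,y)$ of such vectors with $|c|=h$ and $|y|<h$. There are at most $(h+1)^{2r-1}$ of them. Each node has $r$ neighbors. The $j$th neighbor of $(c,y)$ is $(c,y+e_j)$ if $|y|<h-1$, and $(y+e_j,0)$ if $|y|=h-1$.

Let $S$ and $S'$ be nonempty sets in which every node has at most $k$ neighbors outside its own set, and hence at least $k+1$ inside. Following neighbors within each set, we find nodes $(c,0)\in S$ and $(c',0)\in S'$. Whenever $(c,y)\in S$ and $(c',y)\in S'$, there is an index $j$ for which both $j$th neighbors remain in their respective sets, because $2(k+1)>r$. After $h$ such steps, the two walks arrive at the same node. So $S\cap S'\neq\emptyset$, and the digraph is $(k+1)$-robust.

Now fix a node $p$, and let $b$ be its first component. Define
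\[
Y_\ell=\{y\in\mathbb Z_{\ge0}^r\colon b_j-\ell\le y_j\le b_j\text{ for all }j\},\qquad
U_\ell=\{(c,y)\colon c=b\text{ or }y\in Y_\ell\}.
\]
Let $\ell<h/r$. Some coordinate of $b$ exceeds $\ell$, so $0\notin Y_\ell$, and $U_\ell$ contains no node $(c,0)$ with $c\ne b$. Also, $b$ is the only vector of sum $h$ in $Y_\ell$. It follows that, for $c\ne b$, the $j$th neighbor of $(c,y)$ lies in $U_\ell$ if and only if $y+e_j\in Y_\ell$. If this holds for one index $j$, then $y\in Y_{\ell+1}$. If it holds for two, then $y\in Y_\ell$.

Thus $\cl(U_\ell)=U_\ell$, and every node with a neighbor in $U_\ell$ belongs to $U_{\ell+1}$. By induction, $B_\ell(p)\subseteq U_\ell\ne\cN$ for all $\ell<h/r$.
\end{IEEEproof}

\section{\uppercase{Resilient Consensus Results}}
\label{S:Results}

We first isolate what is required of an alarm scheme. The node $p$ below may depend on the execution, and no node needs to know which one it is.

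\begin{lemma}
\label{L:Epoch}
Suppose that $\cD_\cN$ is $(F+1)$-robust, and that an execution of an epoch has the following properties.
\begin{enumerate}[(a)]
\item There is a normal node $p$ such that, if $p$ fires in a phase, all normal nodes hear an alarm in that phase.
\item In some phase, no normal node hears an alarm.
\end{enumerate}
Then the normal values are equal at the end of the epoch.
\end{lemma}
\begin{IEEEproof}
Consider any phase. If some normal node has $u_i=0$, then all normal nodes have $z_j=1$ by Lemma~\ref{L:Spread}(iii), and so $b_p=0$ by~(\ref{E:NoCreation}). If some normal node has $w_i=0$, then $b_p=1$, again by Lemma~\ref{L:Spread}(iii).

Suppose that $p$ fires in some phase. In that phase $b_p=1$, so all normal nodes have $u_i=1$. By (a), they all have $a_i=1$. The update~(\ref{E:Update}) sets every normal value to $1$.

Suppose instead that $p$ never fires. Then $b_p=0$ in every phase, so all normal nodes have $w_i=1$ in every phase. In the phase given by (b), the update sets every normal value to $0$.

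In either case, Lemma~\ref{L:Safe} preserves the agreement.
\end{IEEEproof}

\subsection{One-Bit Messages}

\begin{theorem}
\label{T:OneBit}
Consider a synchronous, time-invariant network with at most $N$ normal nodes under the $F$-local Byzantine model.
\begin{enumerate}[(i)]
\item If $\cD_\cN$ is $(F+1)$-robust and $L\ge\rho$, then QAP achieves resilient exact consensus in $T(N,L)$ rounds.
\item Let $k\ge1$ be an integer. If $\cD$ is $((k+1)F+1)$-robust, or merely $\cD_\cN$ is $(kF+1)$-robust, then QAP with $L=L_k(N)$ achieves resilient exact consensus in
\[
\exp\bigl(O(N^{1/(k+1)}\log^2N)\bigr)
\]
rounds, with one-bit messages and memory polynomial in $N$. The number of rounds is $N^{O(\log N)}$ if $k\ge\log_2N$, and polynomial in $N$ if $k\ge N^\epsilon$ for a fixed $\epsilon>0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
QAP is safe by Lemma~\ref{L:Safe}. For (i), choose $p$ with $B_L(p)=\cN$, and suppose that $p$ fires in some phase. We claim that, in this phase, $a_i^\ell=1$ for all $i\in B_\ell(p)$. This is clear for $\ell=0$. Assume it for some $\ell<L$. By Lemma~\ref{L:Quota}, the ones sent by the nodes of $B_\ell(p)$ are accepted. Hence $f_i=1$ at every normal node that lies in $B_\ell(p)$ or has a neighbor in it. Lemma~\ref{L:Spread}(i) gives the claim for $\ell+1$.

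The case $\ell=L$ is property (a) of Lemma~\ref{L:Epoch}, and Lemma~\ref{L:Quota} gives property (b). This proves (i). Part (ii) follows from (i), (\ref{E:Time}), (\ref{E:Delete}), and Theorem~\ref{T:Radius}.
\end{IEEEproof}

For example, on the networks of Proposition~\ref{P:Grown} one may take $L=1$, and QAP terminates in $O(FN^3)$ rounds.

The parameters $N$ and $L$ are needed only to know when to stop.

\begin{corollary}
\label{C:OnlyF}
There is a safe, nonterminating protocol with one-bit messages and $F$ as its only parameter that has the following property. If $\cD_\cN$ is $(F+1)$-robust and $|\cN|\le N$, the normal values are equal after $N^{O(\rho+1)}$ rounds and never change again. In particular, the bounds of Theorem~\ref{T:OneBit}(ii) hold for the time to agreement, without knowledge of $N$ or $k$.
\end{corollary}
\begin{IEEEproof}
In stage $j=1,2,\dots$, run QAP once, with fresh counters, for each pair $(N',L)$ such that $N'$ is a power of two and $T(N',L)\le2^j$. The pairs are taken in a fixed order, and each run starts from the current values. Since $T(N',L)\ge N'2^L$, there are at most $(j+1)^2$ runs in stage $j$. By Lemma~\ref{L:Safe}, every run preserves agreement, whatever its parameters.

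Let $N\le N'<2N$ with $N'$ a power of two, and put $T=T(N',\rho)$. The run with parameters $(N',\rho)$ produces agreement by Theorem~\ref{T:OneBit}(i). It is completed within $O(T\log^2T)=N^{O(\rho+1)}$ rounds.
\end{IEEEproof}

\subsection{Unrestricted Messages}
If long messages are allowed, the trust radius is no obstacle to polynomial time.

\begin{theorem}
\label{T:Rounds}
There is a protocol with parameters $F$ and $N$ that achieves resilient exact consensus in $O(N^8\log N)$ rounds under the $F$-local Byzantine model, in every synchronous, time-invariant network with $|\cN|\le N$ in which $\cD_\cN$ is $(F+1)$-robust. This includes every such network in which $\cD$ is $(2F+1)$-robust. Messages and memory have size $2^{O(N^2\log N)}$.
\end{theorem}

The protocol uses the phases of Section~\ref{S:Algorithm} with a different alarm scheme. The nodes try in parallel all ways of choosing which links to trust, and they abandon a choice that produces too many alarms. The adversaries may keep wrong choices alive. However, every surviving choice, right or wrong, carries the alarm of some normal node.

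\emph{Plans and threads.} A normal node has at most $N-1+F\le2N$ ports. A \emph{plan} is a map
\[
\pi\colon\{1,\dots,N\}\times\{1,\dots,2N\}\to\{1,\dots,N\}\cup\{\bot\}.
\]
There are $M=(N+1)^{2N^2}$ plans. For each plan $\pi$ and each \emph{role} $r\in\{1,\dots,N\}$, node $i$ runs a \emph{thread} $(i,\pi,r)$. On each port $s$ of $i$ with $\pi(r,s)\ne\bot$, this thread \emph{listens to} the sender's thread with plan $\pi$ and role $\pi(r,s)$. It ignores the other ports.

A thread is either \emph{live} or \emph{dead}, and a live thread is either \emph{quiet} or \emph{ringing}. A thread that ignores more than $F$ ports of its node is dead from the start. All others start live. Death is permanent, across all phases and epochs. In a \emph{thread round}, each node broadcasts the states of all its threads. A live thread dies if a thread it listens to is reported dead. Otherwise, it becomes ringing if a thread it listens to is reported ringing.

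\emph{Schedule.} There are $E=\lceil\log_2M\rceil$ epochs of $2N^4+1$ phases each. Each epoch is followed by $N^2$ \emph{closing} thread rounds. In epoch $e\in\{1,\dots,E\}$, let $\theta_e=2^{E-e}/N$. The alarm scheme at node $i$ is as follows.
\begin{enumerate}[1)]
\item Set all live threads to ringing if $i$ fires, and to quiet otherwise.
\item Run $N^2$ thread rounds. Then kill every thread that has rung in more than $N$ phases of the current epoch.
\item For each plan $\pi$, raise a flag if some live thread of $i$ with plan $\pi$ is ringing. Run $\Spread$ on the flags of all plans in parallel.
\item Return $a_i=1$ if and only if at least $\theta_e$ flags are now raised at $i$.
\end{enumerate}

Counting surviving plans is in the spirit of the halving algorithm of online learning~\cite{Lit}.

\begin{IEEEproof}[Proof of Theorem~\ref{T:Rounds}]
Safety follows from Lemma~\ref{L:Safe}. There are $O(N^2\log N)$ epochs of $O(N^4)$ phases, and a phase takes $O(N^2)$ rounds. This gives the time bound, and the size bound follows from the value of $M$. It remains to find one epoch that satisfies Lemma~\ref{L:Epoch}.

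Fix an execution. Call a thread normal if its node is normal. Each plan has at most $N^2$ normal threads. Let $W_e$ be the set of plans that have a live normal thread at the start of epoch $e$, and define $W_{E+1}$ in the same way after the last closing rounds.

\emph{Step 1: some plan always survives.} Give the normal nodes distinct roles $r(i)$. Choose $\pi$ so that $\pi(r(i),s)=r(j)$ if port $s$ of $i$ comes from a normal node $j$, and $\pi(r(i),s)=\bot$ if it comes from an adversary. The threads $(i,\pi,r(i))$, $i\in\cN$, start live and listen only to one another. They ring in a phase only if a normal node fires in it, which happens in at most $N$ phases per epoch. So none of them dies, and $|W_{E+1}|\ge1$.

\emph{Step 2: each surviving plan carries the alarm of some normal node.} Let $\pi\in W_{e+1}$. We show that there is a node $p(\pi)\in\cN$ with the following property: if it fires in a phase of epoch $e$, all normal nodes raise the flag of $\pi$ in that phase.

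Form the digraph on the normal threads of $\pi$ in which an edge leads from each thread to the threads that listen to it. Take a thread $\tau$ that is live after the closing rounds of epoch $e$. Death travels one edge per thread round, and the digraph has at most $N^2$ vertices. Hence every thread with a path to $\tau$ was live when the closing rounds began, and therefore throughout all phases of the epoch. Among these threads, choose a strongly connected component $K$ with no entering edge. Let $S$ be the set of nodes that own a thread in $K$.

A thread in $K$ is not dead from the start, so it ignores at most $F$ ports. Every normal sender on one of its other ports owns a thread in $K$. Thus $S$ is cohesive. Let $p(\pi)$ be any node of $S$. If it fires, all threads of $K$ are ringing after $N^2$ thread rounds, and they remain live. Every node of $S$ then raises the flag of $\pi$. By Lemma~\ref{L:Spread}(ii), so does every normal node.

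\emph{Step 3: each plan raises its flag rarely.} Suppose that a normal node raises the flag of $\pi$ in a phase of epoch $e$. By~(\ref{E:NoCreation}), some normal thread of $\pi$ is live and ringing after step 2) of the alarm scheme. This requires $\pi\in W_e$. Each thread is in this situation in at most $N$ phases of the epoch. Hence there are at most $N^3|W_e|$ pairs consisting of a phase of epoch $e$ and a plan whose flag is raised at some normal node in that phase.

\emph{Step 4: choice of the epoch.} Let $e\ge1$ be the first index with $|W_{e+1}|\ge2^{E-e}$. By Step 1, it exists and is at most $E$. We also have $|W_e|\le2^{E-e+1}$, by $M\le2^E$ if $e=1$ and by minimality otherwise.

Some normal node $p$ equals $p(\pi)$ for at least $|W_{e+1}|/N\ge\theta_e$ plans $\pi\in W_{e+1}$. By Step 2, if $p$ fires in epoch $e$, all normal nodes hear an alarm. This is property (a). By Step 3, the number of phases of epoch $e$ in which some normal node hears an alarm is at most $N^3|W_e|/\theta_e\le2N^4$. The epoch has $2N^4+1$ phases, which gives property (b).

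By Lemma~\ref{L:Epoch}, the normal values agree after epoch $e$. By Lemma~\ref{L:Safe}, they do not change afterwards.
\end{IEEEproof}

\subsection{Integer Inputs and Necessity}

\begin{corollary}
\label{C:Integers}
Under the hypotheses of Theorem~\ref{T:OneBit} or Theorem~\ref{T:Rounds}, normal nodes with inputs in a known range $\{0,\dots,2^m-1\}$ can agree exactly in $m$ times the stated number of rounds. Their values always remain between the smallest and the largest normal input.
\end{corollary}
\begin{IEEEproof}
Process the binary digits from the most significant one. Suppose that the normal values share their first $j-1$ digits. Run the binary protocol on copies of the $j$th digits. Its outcome $c$ is the $j$th digit of some normal node $p$. A node whose digit differs from $c$ moves to the nearest integer that begins with the common $j-1$ digits followed by $c$. This integer lies between its old value and the value of $p$. The normal values now share $j$ digits.
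\end{IEEEproof}

Finally, the condition on $\cD_\cN$ cannot be weakened. The following indistinguishability argument adapts the necessity proofs for iterative algorithms~\cite{VTL,LZKS} to protocols with memory.

\begin{proposition}
\label{P:Necessary}
If $\cD_\cN$ is not $(F+1)$-robust, then for every safe protocol there are inputs and Byzantine behaviors under which the normal nodes never agree.
\end{proposition}
\begin{IEEEproof}
Let $S_0$ and $S_1$ be disjoint cohesive sets, and give the nodes of $S_c$ input $c$. On every link from $\cA$ into $S_c$, let the adversaries send the messages of a normal node that has input $c$ and no neighbors.

Fix $c$ and build a second network around $S_c$, keeping its internal links and port numbers. Feed each link from $\cA$ by a new normal node with input $c$ and no neighbors. Feed each link from $\cN\setminus S_c$ by a new adversary that replays the messages of the first execution. The new adversaries are $F$-local because $S_c$ is cohesive, and all normal inputs equal $c$. The nodes of $S_c$ receive the same messages in both networks. By safety, they keep the value $c$ forever in both.
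\end{IEEEproof}

\section{\uppercase{Discussion}}
\label{S:Discussion}

Robustness was introduced to describe when local filtering converges. Theorem~\ref{T:OneBit} and Proposition~\ref{P:Necessary} show that it also describes when anonymous nodes can safely take a common decision. In synchronous, time-invariant networks with $F$-local Byzantine adversaries, both are possible precisely when the normal subgraph is $(F+1)$-robust. Robustness beyond this threshold reduces our bound on the time to decide. Table~\ref{T:Summary} collects the bounds.

\begin{table}[h]
\centering
\caption{Rounds to exact binary consensus under the $F$-local Byzantine model in synchronous, time-invariant networks. The nodes know $F$, $N$, and the class of the network.}
\label{T:Summary}
\begin{tabular}{|l|l|l|}
\hline
Network & Messages & Rounds\\ \hline
$(2F+1)$-robust & one bit & $\exp(O(\sqrt N\log^2N))$\\ \hline
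$((k+1)F+1)$-robust & one bit & $\exp(O(N^{1/(k+1)}\log^2N))$\\ \hline
\quad with $k\ge\log_2N$ & one bit & $N^{O(\log N)}$\\ \hline
\quad with $k\ge N^\epsilon$, $\epsilon>0$ fixed & one bit & polynomial in $N$\\ \hline
grown as in Proposition~\ref{P:Grown} & one bit & $O(FN^3)$\\ \hline
$(2F+1)$-robust & $2^{O(N^2\log N)}$ bits & $O(N^8\log N)$\\ \hline
\end{tabular}
\end{table}

Both protocols attach memory to fixed links, so, unlike ARC-P, they give no guarantee of agreement in switching networks. They also do not cover all $(F+1,F+1)$-robust networks of the $F$-total malicious model in~\cite{LZSK}, whose normal subgraphs need not be $(F+1)$-robust.

We have not determined whether polynomial time and short messages can be achieved together on all $(2F+1)$-robust networks. Proposition~\ref{P:Lower} shows that a better bound on the trust radius cannot accomplish this, but it is not a lower bound for other protocols. By Theorem~\ref{T:Rounds}, any superpolynomial lower bound on the number of rounds would have to rely on limits on communication or computation, and could not follow from the locality of information alone.

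\end{document}
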